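\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\pf}[1]{\par\medskip\noindent{\em Proof of #1.}}

\title{Sharp approximation of functions on branching lines\\ by processes with prescribed spectrum gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
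The paper investigates how well a function on a branching line can be approximated by processes whose branches have prescribed disjoint spectrum gaps. Dokuchaev proved that, for finitely many branches, the error vanishes as the gaps shrink. We find the leading term of the least error for finitely many branches and for intervals shrinking to almost any given centres. For time-limited processes on finite or countable trees that branch within a bounded time window, we find the worst-case error up to absolute constants, for arbitrary measurable gaps. With $m$ small gaps of equal density, it grows as $\sqrt{\log m}$, whereas the known construction gives $\sqrt m$. We also characterize the trees on which every process with a relatively compact set of branches can be approximated whenever the gaps are uniformly small on bounded frequency bands. On infinite trees of this kind, the gaps may cover the entire frequency axis. An application to sampling is given.

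\medskip\noindent
Keywords: branching lines, spectrum degeneracy, best approximation, sampling.

\noindent
MSC classification: 42A38, 41A25, 30H10, 94A20.
\end{abstract}

\section{Introduction}

The paper deals with the cost of imposing spectrum degeneracy on a deterministic function defined on a branching line. Such a function is represented by a family of square integrable functions on $\R$, called branches, which agree on given sets.

Gaps in the spectrum are a classical source of uniqueness. A function from $L_2(\R)$ whose Fourier transform vanishes on a set of positive measure is determined by its values on a half-line \cite[Chapter 11]{Du}; related predictors were constructed in \cite{D08}. An oversampled band-limited function is determined by a one-sided sequence of samples \cite{F92,V87}. Sampling with disconnected spectra is treated in \cite{OU}.

Dokuchaev \cite{D17} carried these questions over to branching lines. By his main result \cite[Theorem 1]{D17}, a process with finitely many branches can be approximated by processes that obey the same coincidences and have a gap on every branch. The approximation holds in $L_2$, and also uniformly if the Fourier transforms are integrable. In \cite{D19}, he extended it to certain systems connected through affine changes of time or convolutions. Both results are qualitative. The construction in \cite{D17} takes the content of each gap and subtracts it from \emph{all} branches. Its squared error is therefore the total energy in all gaps, and it gives no approximation when the gaps together cover the band occupied by the process.

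The present paper determines the least possible error and shows that this accumulation can often be avoided. For finitely many branches, arbitrary measurable coincidence sets and almost all centres of shrinking gaps, Theorem \ref{ThA} gives the leading term of the error in both norms used in \cite{D17}. Theorem \ref{ThN} evaluates the $L_2$ constant on finite metric graphs. Theorem \ref{ThB} gives non-asymptotic bounds for time-limited processes, with finitely or countably many branches and arbitrary measurable gaps. For trees that branch within a bounded window, these bounds match up to absolute constants, and the number of branches enters only through a logarithm. Theorem \ref{ThC} concerns processes on trees with a relatively compact set of branches. It states exactly when smallness of the individual gaps, with no restriction on their union, suffices for approximation. Corollary \ref{corS} applies this to sampling.

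Several tools come from earlier work. The common correction in Lemma \ref{lemC} is the construction of \cite{D17}. Outer functions with a two-valued modulus, known as quenching functions, are standard in Carleman formulas and bounded extremal problems \cite{BLS,Pa}. The logarithmic mean in Lemma \ref{lemK} is known for polynomial Christoffel functions at a jump of the weight \cite{Da,FMS}. Lemma \ref{lemS} is a simple form of the large sieve inequality of Donoho and Logan \cite{DL}. We prove the versions that we need.

\section{Definitions}

We write $\F f(\omega)=\int_\R e^{-i\omega t}f(t)\,dt$. The norm in $L_2(\R)$ is $\|\cdot\|$, and $|H|$ is the Lebesgue measure of $H$. Functions given on a subset of $\R$ are extended by zero. Let $P_H=\F^{-1}\Ind_H\F$. If $|H|<\infty$, then
\begin{equation}\label{basic}
\|P_Hf\|_{L_\infty}\le \sqrt{|H|/2\pi}\,\|f\|,\qquad
\|P_Hf\|\le \sqrt{|H|/2\pi}\,\|f\|_{L_1}.
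\end{equation}
The branches are indexed by $D=\{1,\dots,m\}$, or by $D=\{1,2,\dots\}$ if $m=\infty$.

\begin{definition}\label{defP}
A structure set $\TT$ is a set of triples $(d,k,I)$, where $d\ne k$ belong to $D$ and $I\subset\R$ is measurable, with at most one triple for each pair $(d,k)$. A branching process is a family $x=\{x_d\}_{d\in D}$ such that
\[
\|x\|:=\sup_d\|x_d\|<\infty,\qquad x_d=x_k\ \text{ a.e. on } I\ \text{ for all }(d,k,I)\in\TT .
\]
The space of these processes is denoted by $\LL$, and $X_d=\F x_d$.
\end{definition}

As in \cite{D19}, additional coincidences are not forbidden. Several triples with the same pair can be merged by taking the essential union of their sets, so all structure sets of \cite{D17} are covered.

Let $\sim_t$ be the equivalence relation on $D$ generated by the pairs $(d,k)$ such that $(d,k,I)\in\TT$ and $t\in I$. Let $[d]_t$ be the class of $d$. We call $\TT$ a \emph{tree} if it consists of the triples $(d,k,(-\infty,\tau_{dk}])$ for all $d\ne k$, where $\tau_{dk}=\tau_{kd}\in\R$ and $\tau_{dk}\ge\min(\tau_{dj},\tau_{jk})$ for distinct $d,j,k$. In a tree, distinct branches satisfy $d\sim_t k$ exactly when $t\le\tau_{dk}$.

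\begin{definition}\label{defG}
A gap system is a family $G=\{G_d\}_{d\in D}$ of pairwise disjoint measurable subsets of $\R$. We set
\[
\U_G=\{y\in\LL:\ P_{G_d}y_d=0\text{ for all }d\},\qquad E(x,G)=\inf_{y\in\U_G}\|x-y\|.
\]
For $m<\infty$, distinct centres $\omega_1,\dots,\omega_m$ and small $\delta>0$, let $J(\delta)$ be the system of intervals $J_d(\delta)=(\omega_d-\delta,\omega_d+\delta)$.
\end{definition}

\begin{remark}
Disjointness is natural: two branches that share a half-line and a gap of positive measure are identical. It is also necessary to prescribe the location of the gaps. For $m<\infty$, intervals of any fixed length can be moved to infinity, and then the error tends to zero by Lemma \ref{lemC} below.
\end{remark}

For $m<\infty$, let $\PP=\{p\in(0,\infty)^m:\sum_dp_d=1\}$ and $p(A)=\sum_{d\in A}p_d$. Put $w_{d,p}(t)=1/p([d]_t)$. For a measurable weight $w$ lying between two positive constants, let
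\[
K_\delta(w)=\sup\Big\{|f(0)|^2:\ f=P_{(-\delta,\delta)}f,\ \int_\R w|f|^2dt\le1\Big\}.
\]
For $a,b>0$, let
\[
\Lambda(a,b)=\int_0^1\frac{d\theta}{\theta/a+(1-\theta)/b}=\frac{ab\,(\log a-\log b)}{a-b},\qquad \Lambda(a,a)=a .
\]
This function is concave, increasing in each variable, and homogeneous of degree one.

The next definition also allows branches that meet with a time shift or in opposite directions.

\begin{definition}\label{defN}
A network is a metric graph $\Gamma$ with finitely many edges, covered by unit speed paths $\gamma_1,\dots,\gamma_m:\R\to\Gamma$, $m<\infty$. Each $\gamma_d$ arrives from infinity along a semi-infinite edge (ray) $r_d^-$, makes finitely many passages along bounded edges, and leaves along a ray $r_d^+$. For $\zeta\in\Gamma$, put $n_p(\zeta)=\sum_dp_d\,\#\gamma_d^{-1}(\zeta)$. Let $a_d(p)$ and $b_d(p)$ be the values of $n_p$ inside $r_d^-$ and $r_d^+$ respectively. For a network, Definition \ref{defG} is used with $\LL=\{\{f\circ\gamma_d\}_{d}:f\in L_2(\Gamma)\}$.
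\end{definition}

A structure set with $m<\infty$ whose sets $I$ are finite unions of intervals is a special case of a network.

\begin{definition}\label{defR}
Let a structure set $\TT$, a gap system $G$ and $T>0$ be given. The density of a measurable set $H$ is
\[
\nu(H)=\sup_{\xi\in\R}\,T\,\big|H\cap[\xi,\xi+1/T]\big|\in[0,1].
\]
An end is a class of the equivalence relation on $D$ generated by the pairs $(d,k)$ such that $(d,k,I)\in\TT$ and $|I\cap(T,\infty)|>0$. With $\nu_d=\nu(G_d)$, we set
\[
\rho=\sup_{A\subset D,\ 0<\#A<\infty}\ \log(1+\#A)\,\min_{d\in A}\nu_d,\qquad
\sigma=\sum_{\text{ends }B}\ \inf_{k\in B}\sum_{d\in B\setminus\{k\}}\nu_d .
\]
Finally, $\EE_T(G)$ is the supremum of $E(x,G)$ over all $x\in\LL$ with $\|x\|\le1$ whose branches vanish outside $(-T,T)$.
\end{definition}

If $\nu_1\ge\nu_2\ge\cdots$, then $\rho=\sup_j\nu_j\log(1+j)$. If no two branches are connected after time $T$, then $\sigma=0$.

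\section{The main results}

We begin with finitely many branches. For a partition $\Pi$ of $D$, let $\chi_\Pi$ be the indicator of the set of those $t$ for which $\Pi$ is the partition into classes of $\sim_t$. We use two conditions on the centres:
\begin{align}
&\frac1\delta\int_{J_d(\delta)}|X_d(\omega)-c_d|^2d\omega\to0\quad(\delta\to0)
&&\text{for all $d$, with some $c_d\in\mathbf C$;}\label{A1}\\
&\frac1L\int_0^L\chi_\Pi(t)e^{i(\omega_k-\omega_d)t}dt\to0\quad(L\to\pm\infty)
&&\text{for all $\Pi$ and all $d\ne k$.}\label{A2}
\end{align}

\begin{theorem}\label{ThA}
Let $m<\infty$, let $\TT$ be any structure set, and let $x\in\LL$. Conditions \eqref{A1}--\eqref{A2} hold for almost all $(\omega_1,\dots,\omega_m)\in\R^m$, with $c_d=X_d(\omega_d)$. Whenever they hold, the following is true as $\delta\to0$.
\begin{enumerate}
\item We have
\[
E(x,J(\delta))^2=\sup_{p\in\PP}\sum_{d=1}^m|c_d|^2K_\delta(w_{d,p})+o(\delta).
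\]
\item If the sets $I$ in $\TT$ are closed, then there are $y^\delta\in\U_{J(\delta)}$ such that $\F(x_d-y_d^\delta)\in L_1(\R)$ for all $d$ and
\[
\max_d\big(\|x_d-y^\delta_d\|+\|x_d-y_d^\delta\|_{C(\R)}\big)=E(x,J(\delta))+O(\delta^{3/4}).
\]
\end{enumerate}
\end{theorem}

The leading term in (i) lies between $\frac\delta\pi\max_d|c_d|^2$ and $\frac\delta\pi\sum_d|c_d|^2$. The latter is the leading term for the construction of \cite{D17}.

Closedness in (ii) is no restriction for continuous processes. Indeed, $I$ can be replaced by the support of the measure $\Ind_I\,dt$ without changing the class of these processes. Thus Theorem \ref{ThA} contains both parts of \cite[Theorem 1]{D17}. If the $X_d$ are continuous and the sets $I$ are finite unions of intervals, then \eqref{A1}--\eqref{A2} hold for all distinct centres.

\begin{theorem}\label{ThN}
Let $x$ be a process on a network. Assume \eqref{A1}, and assume that the $2m$ numbers $\pm\omega_d$ are distinct. Then
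\[
\lim_{\delta\to0}\frac{E(x,J(\delta))^2}{\delta}=\frac\kappa\pi,\qquad
\kappa=\sup_{p\in\PP}\sum_{d=1}^m|c_d|^2\Lambda\big(a_d(p),b_d(p)\big).
\]
\end{theorem}

Given the numbers $c_d$, the constant depends only on which branches share which rays.

\begin{example}
For a tree with $2\le m<\infty$, we have $a_d=1$ and $b_d=p_d$. If all $|c_d|=1$, then concavity and symmetry give
\[
\kappa=\frac{m\log m}{m-1},
\]
while the construction of \cite{D17} gives $m$. If all branches arrive along one ray and leave along one other ray, then $\kappa=\sum_d|c_d|^2$.
\end{example}

The next theorem shows that the logarithm persists without a passage to the limit and without any separation of the gaps.

\begin{theorem}\label{ThB}
Let $m\le\infty$, let $T>0$, and let $G$ be any gap system.
\begin{enumerate}
\item For every structure set,
\[
\EE_T(G)\le\min\big(1,\ 5\sqrt\rho+6\sqrt\sigma\big).
\]
\item Assume that $[d]_t=D$ for $t<-T$ and $[d]_t=\{d\}$ for $0<t<T$, for all $d$. Then
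\[
\EE_T(G)\ge\tfrac16\min(1,\sqrt\rho).
\]
\item In addition to the assumptions of (ii), let $[d]_t$ be the end containing $d$, for all $d$ and $t>T$. Then there is a gap system $G'$ such that $\nu(G'_d)\le\nu_d$ for all $d$ and
\[
\EE_T(G')\ge\tfrac1{10}\min(1,\sqrt\sigma).
\]
\end{enumerate}
In particular, for a tree with all $\tau_{dk}\in[-T,0]$ and for every gap system,
\[
\tfrac16\min(1,\sqrt\rho)\le\EE_T(G)\le5\min(1,\sqrt\rho).
\]
\end{theorem}

Under the assumptions of (iii), the worst error over gap systems with densities at most $\nu_d$ is therefore comparable to $\min(1,\sqrt{\rho+\sigma})$. Separate ends contribute logarithmically to its square, and branches that merge again contribute additively.

\begin{example}
Take a tree with $m<\infty$ and all $\tau_{dk}\in[-T,0]$. Divide a band $[-\Omega,\Omega]$ into $m\ge2\Omega T$ equal intervals and use them as gaps. Then $\EE_T(G)^2$ is comparable, with absolute constants, to
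\[
\min\big(1,\ \Omega T\,m^{-1}\log(1+m)\big),
\]
which tends to zero as $m\to\infty$. If all branches equal $f$, then the construction of \cite{D17} has the error $\|P_{[-\Omega,\Omega]}f\|$ for every $m$.
\end{example}

We now drop the restriction on supports. Call a process $x$ \emph{compact} if the set $\{x_d:d\in D\}$ is relatively compact in $L_2(\R)$. This is automatic for $m<\infty$. Call a sequence of gap systems $G^n$ \emph{fine} if
\[
\lim_{n\to\infty}\ \sup_d\big|G_d^n\cap[-\Omega,\Omega]\big|=0\qquad\text{for every }\Omega>0 .
\]

\begin{theorem}\label{ThC}
Let $\TT$ be a tree with $m\le\infty$. Consider the condition
\begin{equation}\label{N}
\sup_d\#[d]_t<\infty\quad\text{for some }t\in\R .
\end{equation}
\begin{enumerate}
\item If \eqref{N} holds, then $E(x,G^n)\to0$ for all compact $x\in\LL$ if and only if the sequence $G^n$ is fine.
\item Let \eqref{N} hold, let $G^n$ be fine, and let the set of branches of $x\in\LL$ be relatively compact both in $L_2(\R)$ and in the space $C_0(\R)$ of continuous functions vanishing at infinity. Then there are $y^n\in\U_{G^n}$ such that all $\F y_d^n\in L_1(\R)$ and
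\[
\sup_d\big(\|x_d-y^n_d\|+\|x_d-y^n_d\|_{C(\R)}\big)\to0 .
\]
\item If \eqref{N} fails, then $\inf_nE(x,G^n)>0$ for some compact $x$ and some fine sequence $G^n$.
\end{enumerate}
\end{theorem}

For $m=\infty$, an example of a fine sequence is given by partitions of the whole axis into intervals of length $1/n$, assigned to the branches in any order.

\begin{corollary}\label{corS}
Let $x$ be a compact process on a tree satisfying \eqref{N}, and let $\varepsilon>0$. There are $\Omega,\eta>0$ such that $E(x,G)<\varepsilon$ for every gap system with $G_1=\R\setminus[-\Omega,\Omega]$ and $0<|G_d|\le\eta$ for $d\ge2$. For each such $G$, each $\tau\in(0,\pi/\Omega)$ and each integer $s$, a process $y$ is determined within $\U_G$ by the samples $y_1(\tau k)$, $k\in\mathbf Z$, $k\le s$.
\end{corollary}

The uniqueness argument here is that of \cite{D17,D19}. The new part is the approximation, which allows infinitely many branches and gaps that exhaust the band.

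\section{Proofs}

\begin{lemma}\label{lemC}
Let $\TT$ be a structure set, let $y\in\LL$, and let $\sum_d\|P_{G_d}y_d\|^2<\infty$. Put $v=\sum_dP_{G_d}y_d$. Then $\{y_d-v\}\in\U_G$. Consequently, for all $x\in\LL$,
\[
\sup_d\|P_{G_d}x_d\|\le E(x,G)\le\|x-y\|+\Big(\sum_d\|P_{G_d}y_d\|^2\Big)^{1/2}.
\]
\end{lemma}

\pf{Lemma \ref{lemC}} The terms of $v$ are orthogonal, and $P_{G_d}v=P_{G_d}y_d$. Subtracting one function from all branches preserves their coincidences. The lower bound follows from $P_{G_d}x_d=P_{G_d}(x_d-z_d)$ for $z\in\U_G$. $\Box$

\medskip
The next lemma applies both to structure sets with $m<\infty$ and to networks. For $p\in[0,\infty)^m$, put
\[
M_\delta(p)=\inf_{y\in\U_{J(\delta)}}\sum_dp_d\|x_d-y_d\|^2 .
\]

\begin{lemma}\label{lemM}
Let $Q_\delta\ge0$ be functions on $(0,\infty)^m$ that are nondecreasing in each variable and homogeneous of degree one. Assume that $\sup_\PP Q_\delta=O(\delta)$ and that $M_\delta(p)=Q_\delta(p)+o(\delta)$ for each fixed $p\in\PP$. Then $E(x,J(\delta))^2=\sup_\PP Q_\delta+o(\delta)$.
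\end{lemma}

\pf{Lemma \ref{lemM}} Write $E=E(x,J(\delta))$. Consider the set of $s\in\R^m$ for which some $y\in\U_{J(\delta)}$ satisfies $\|x_d-y_d\|^2\le s_d$ for all $d$. It is convex and does not meet the open convex set $\{s:\max_ds_d<E^2\}$. A separating hyperplane gives $p$ in the closure $\overline\PP$ with $M_\delta(p)\ge E^2$. On the other hand, $M_\delta\le E^2$ on $\overline\PP$.

Fix $\eta>0$. For every $p\in\overline\PP$, there is $p'\in\PP$ with $p_d<(1+\eta)p'_d$ for all $d$. By compactness, $p'$ can be taken from a finite set $\mathcal N\subset\PP$ independent of $\delta$. Since $M_\delta$ is also monotone and homogeneous,
\[
\max_{\mathcal N}M_\delta\le E^2\le(1+\eta)\max_{\mathcal N}M_\delta,\qquad
\max_{\mathcal N}Q_\delta\le\sup_\PP Q_\delta\le(1+\eta)\max_{\mathcal N}Q_\delta .
\]
Divide by $\delta$, let $\delta\to0$, and then let $\eta\to0$. $\Box$

\medskip
We next express $M_\delta(p)$ in operator form. Fix $p\in\PP$ and give $\LL$ the Hilbert norm $\|u\|_p^2=\sum_dp_d\|u_d\|^2$. Define
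\[
R:\LL\to\bigoplus_dP_{J_d(\delta)}L_2(\R),\qquad (Ru)_d=P_{J_d(\delta)}u_d,
\]
where the direct sum has its unweighted Hilbert norm. Then $M_\delta(p)$ is the least value of $\|u\|^2_p$ subject to $Ru=Rx$. If $RR^*$ is invertible, this value is $\langle(RR^*)^{-1}Rx,Rx\rangle$.

Let $P=P_{(-1,1)}$ and $\mathcal H=PL_2(\R)$. The function $\psi_0(t)=\sin t/(\pi t)$ satisfies $\langle g,\psi_0\rangle=g(0)$ for $g\in\mathcal H$. The formula $(Ug)_d(t)=\sqrt\delta\,e^{i\omega_dt}g_d(\delta t)$ defines a unitary map of $\mathcal H^m$ onto the direct sum above. Put
\[
\mathcal A_\delta=U^{-1}RR^*U,\qquad h^\delta=\delta^{-1/2}U^{-1}Rx .
\]
We have $\F h^\delta_d(\xi)=X_d(\omega_d+\delta\xi)$ for $|\xi|<1$. Hence \eqref{A1} gives $h^\delta\to h:=\{c_d\psi_0\}$ in norm. When $\mathcal A_\delta$ is invertible,
\begin{equation}\label{M}
M_\delta(p)=\delta\,\langle\mathcal A_\delta^{-1}h^\delta,h^\delta\rangle .
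\end{equation}
Rescaling and the Cauchy--Schwarz inequality also give
\begin{equation}\label{K}
K_\delta(w)=\delta\,\big\langle\big(Pw(\cdot/\delta)P\big)^{-1}\psi_0,\psi_0\big\rangle,
\end{equation}
where the inverse is taken on $\mathcal H$.

\pf{Theorem \ref{ThA}} Condition \eqref{A1} holds almost everywhere by the Lebesgue differentiation theorem. Put $\mu_L(\xi)=L^{-1}\int_0^L\chi_\Pi(t)e^{i\xi t}dt$. By Plancherel's theorem, $\|\mu_L\|^2\le2\pi/|L|$. So $\sum_n|\mu_{\pm n^2}(\xi)|^2<\infty$ for almost all $\xi$. Since $\chi_\Pi$ is bounded and $(n+1)^2/n^2\to1$, we get $\mu_L(\xi)\to0$ as $L\to\pm\infty$ for these $\xi$. Thus \eqref{A2} holds almost everywhere. Summation over $\Pi$ shows that \eqref{A2} forces the centres to be distinct.

(i) Fix $p\in\PP$. An element of $\LL$ is, at almost every time $t$, constant on the classes of $\sim_t$. It follows that
\[
(R^*f)_d(t)=w_{d,p}(t)\sum_{k\in[d]_t}f_k(t).
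\]
Let $C$ run over the classes of $\sim_t$. By the Cauchy--Schwarz inequality and the disjointness of the gaps,
\[
\|R^*f\|_p^2=\int_\R\sum_C\frac{|\sum_{k\in C}f_k(t)|^2}{p(C)}\,dt\ \ge\ \Big\|\sum_kf_k\Big\|^2=\sum_k\|f_k\|^2 .
\]
Hence $\mathcal A_\delta\ge1$. The entries of $\mathcal A_\delta$ are the operators $P\beta_{dk}(\cdot/\delta)P$, where
\[
\beta_{dk}(t)=\Ind_{\{k\sim_td\}}\,w_{d,p}(t)\,e^{i(\omega_k-\omega_d)t}.
\]
Its diagonal part $\mathcal D_\delta$ has the entries $Pw_{d,p}(\cdot/\delta)P$, so $\mathcal D_\delta\ge1$ as well.

We use the following observation. If a bounded sequence $\beta_n$ converges weak-$*$ to $\beta$ in $L_\infty(\R)$, then $P\beta_nP\to P\beta P$ strongly. Indeed, for $g\in L_1\cap L_2$, the functions $\F((\beta_n-\beta)g)$ tend to zero pointwise and boundedly, hence in $L_2(-1,1)$. Such $g$ are dense in $L_2(\R)$.

For $d\ne k$, the function $\beta_{dk}$ is a finite linear combination of the integrands in \eqref{A2}. So the integral of $\beta_{dk}(\cdot/\delta)$ over any bounded interval tends to zero, and $\beta_{dk}(\cdot/\delta)\to0$ weak-$*$. Every sequence $\delta\to0$ has a subsequence along which all $w_{d,p}(\cdot/\delta)$ converge weak-$*$. Along it, $\mathcal A_\delta$ and $\mathcal D_\delta$ converge strongly to the same operator $\mathcal D\ge1$. Their inverses are uniformly bounded, so they converge strongly to $\mathcal D^{-1}$. Since the original sequence was arbitrary,
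\[
\langle\mathcal A_\delta^{-1}h^\delta,h^\delta\rangle-\langle\mathcal D_\delta^{-1}h,h\rangle\to0 .
\]
By \eqref{M} and \eqref{K}, $M_\delta(p)=Q_\delta(p)+o(\delta)$ with $Q_\delta(p)=\sum_d|c_d|^2K_\delta(w_{d,p})$. This function is monotone and homogeneous in $p$, and $K_\delta(w_{d,p})\le K_\delta(1)=\delta/\pi$ on $\PP$. Lemma \ref{lemM} gives (i).

(ii) Write $E=E(x,J(\delta))=O(\sqrt\delta)$. Choose $u\in\LL$ with $Ru=Rx$ and $\|u\|\le E+\delta$. Put $u'_d=u_d\Ind_{\{|u_d|\le\delta^{3/4}\}}$. Then $u'\in\LL$, $\|u'\|\le\|u\|$, and
\[
\|u_d-u'_d\|_{L_1}\le\delta^{-3/4}\|u\|^2=O(\delta^{1/4}).
\]
By \eqref{basic}, $\|P_{J_d(\delta)}(u_d-u_d')\|=O(\delta^{3/4})$.

For a partition $\Pi$, let $O_\Pi$ be the complement of the union of the sets $I$ over those $(d,k,I)\in\TT$ for which $d$ and $k$ lie in different blocks of $\Pi$. This set is open and contains $\{\chi_\Pi=1\}$. A square integrable vector function belongs to $\LL$ if it vanishes outside $O_\Pi$ and its components agree within each block of $\Pi$. The function $\chi_\Pi u'$ has these properties. They are preserved if we restrict it to a large compact subset of $O_\Pi$ and then mollify with a sufficiently narrow nonnegative kernel. Summing over $\Pi$, we obtain $u''\in\LL$ with smooth compactly supported branches such that
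\[
\|u''-u'\|\le\delta,\qquad \max_d\|u''_d\|_{C(\R)}=O(\delta^{3/4}).
\]
Apply Lemma \ref{lemC} to $x-u''$. Its common correction is $v=\sum_dP_{J_d(\delta)}(u_d-u''_d)$. Hence $\|v\|=O(\delta^{3/4})$, $\F v\in L_1(\R)$, and $\|v\|_{C(\R)}=O(\delta^{5/4})$ by \eqref{basic}. The process $y_d^\delta=x_d-u''_d-v$ has the required properties. $\Box$

\medskip
For a set $H$ of finite measure, we will use the function
\begin{equation}\label{Psi}
\Psi_H(z)=\frac1{2\pi}\int_H\frac{d\xi}{z-i\xi},\qquad \re z\ne0 .
\end{equation}
In the right half-plane, $2\re\Psi_H$ is the Poisson integral of $\Ind_H$. Also, $\Psi_H(-\bar z)=-\overline{\Psi_H(z)}$. Hence $e^{-\ell\Psi_H}$ is bounded and analytic in both half-planes for every real $\ell$.

\begin{lemma}\label{lemK}
If $w=1/a$ on $(-\infty,0)$ and $w=1/b$ on $(0,\infty)$, then $K_\delta(w)=\delta\Lambda(a,b)/\pi$.
\end{lemma}

\pf{Lemma \ref{lemK}} By \eqref{K}, we may take $\delta=1$. The case $a=b$ is immediate. Otherwise, put $\ell=\log(a/b)$ and $\Phi=\exp(-\ell\Psi_{(-1,1)})$. Then $\Phi(z)=1-\ell/(\pi z)+O(|z|^{-2})$ at infinity, so $1-\Phi$ belongs to the Hardy space $H^2$ of each half-plane. Let $\Phi_\pm(\omega)$ be the boundary values at $i\omega$ from $\pm\re z>0$. They satisfy $\Phi_+=(b/a)\Phi_-$ for $|\omega|<1$ and $\Phi_+=\Phi_-$ for $|\omega|>1$.

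By the Paley--Wiener theorem, there are $f_+\in L_2(0,\infty)$ and $f_-\in L_2(-\infty,0)$ with $\F f_+=1-\Phi_+$ and $\F f_-=\Phi_--1$. Their sum $f$ belongs to $\mathcal H$. On $(-1,1)$,
\[
\F(wf)=\frac{1-\Phi_+}{b}+\frac{\Phi_--1}{a}=\frac1b-\frac1a .
\]
Thus $P(wf)=(1/b-1/a)\psi_0$, and \eqref{K} gives $K_1(w)=f(0)/(1/b-1/a)$. Since $f$ is bounded and continuous,
\[
f(0)=\lim_{z\to+\infty}z\int_0^\infty e^{-zt}f(t)\,dt=\lim_{z\to+\infty}z(1-\Phi(z))=\ell/\pi.\qquad\Box
\]

\pf{Theorem \ref{ThN}} Fix $p\in\PP$. The space $\LL$ with the norm $\|\cdot\|_p$ is $L_2(\Gamma,n_p\,d\zeta)$. Therefore
\[
\|R^*f\|_p^2=\int_\Gamma\frac1{n_p(\zeta)}\Big|\sum_d\ \sum_{t:\,\gamma_d(t)=\zeta}f_d(t)\Big|^2d\zeta .
\]
Let $\sum_d\|f_d\|^2=1$. The estimates below are uniform in such $f$. By \eqref{basic}, $|f_d|^2\le\delta/\pi$, so the bounded edges contribute $O(\delta)$.

On a ray with the coordinate $s>0$, the inner sum consists of terms $f_d(t_d^\pm\pm s)$, where the numbers $t_d^\pm$ are fixed. The spectrum of such a term lies within $\delta$ of $\pm\omega_d$. Let $g(s)$ be the product of one term and the conjugate of another, considered for all real $s$. Then $g\in L_1(\R)$ and $\|\F g\|_{L_1}=O(\delta)$. For small $\delta$, the support of $\F g$ stays at a fixed positive distance from zero. So $\F^{-1}(\F g/(i\omega))$ is a primitive of $g$ that vanishes at infinity and is uniformly $O(\delta)$. Hence $\int_0^\infty g\,ds=O(\delta)$.

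In the remaining diagonal terms, replacing $t_d^\pm$ by zero costs $O(\delta)$. We obtain
\[
\|R^*f\|_p^2=\sum_d\int_\R w_d|f_d|^2dt+O(\delta),\qquad
w_d=\frac{\Ind_{(-\infty,0)}}{a_d(p)}+\frac{\Ind_{(0,\infty)}}{b_d(p)} .
\]
Thus the self-adjoint operators $\mathcal A_\delta$ converge in norm to the invertible diagonal operator with the entries $Pw_dP$. By \eqref{M}, \eqref{K} and Lemma \ref{lemK},
\[
M_\delta(p)=\frac\delta\pi\sum_d|c_d|^2\Lambda(a_d(p),b_d(p))+o(\delta).
\]
Since $a_d,b_d\le2$ on $\PP$, Lemma \ref{lemM} applies. $\Box$

\medskip
We turn to the non-asymptotic bounds. From now on, $W=(-T,T)$.

\begin{lemma}\label{lemS}
For $f\in L_2(W)$ and measurable $H\subset\R$, we have $\|P_Hf\|^2\le3\nu(H)\|f\|^2$.
\end{lemma}

\pf{Lemma \ref{lemS}} Let $F=\F f$, so that $\|F'\|\le T\|F\|$. Partition $\R$ into intervals $\Delta$ of length $1/T$. On each of them,
\[
\sup_\Delta|F|^2\le T\int_\Delta|F|^2d\omega+2\int_\Delta|FF'|\,d\omega .
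\]
Multiply by $|H\cap\Delta|\le\nu(H)/T$ and sum over $\Delta$. $\Box$

\medskip
Let $|H|<\infty$. Let $S_\ell$ be the Fourier multiplier given by the boundary values of $e^{-\ell\Psi_H}$ from the right half-plane. The operators $S_\ell$, $\ell\in\R$, form a group, and they preserve $L_2(-T,\infty)$ by the Paley--Wiener theorem. The squared modulus of the multiplier is $e^{-\ell\Ind_H}$. Hence
\begin{equation}\label{energy}
\|g\|^2=\|S_\ell g\|^2+(e^\ell-1)\|P_HS_\ell g\|^2 .
\end{equation}
Put $\psi=\F^{-1}\Ind_H$, and define a Volterra operator on $L_2(W)$ by
\[
Vf(t)=\int_{-T}^t\psi(t-s)f(s)\,ds .
\]
Since $\psi(-t)=\overline{\psi(t)}$ and $|\psi|\le|H|/2\pi$,
\begin{equation}\label{V}
2\re\langle Vf,f\rangle=\|P_Hf\|^2,\qquad\|V\|\le T|H|/\pi .
\end{equation}
Moreover,
\begin{equation}\label{semi}
(S_\ell g)|_W=e^{-\ell V}(g|_W),\qquad g\in L_2(-T,\infty).
\end{equation}
To see this, consider convolution with $\psi\Ind_{(0,\infty)}$. It is bounded on $L_2((-T,\infty),e^{-2t}dt)$, and it multiplies the Laplace transform on the line $\re z=1$ by $\Psi_H$. So $S_\ell g$ is given by the exponential series of $-\ell$ times this operator, applied to $g$. The convolution is causal and acts on $W$ as $V$. Restricting the series to $W$ gives \eqref{semi}.

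\begin{lemma}\label{lemU}
Let $\{H_j\}$ be a finite or countable family of measurable sets. Assume that the quantity $\rho$ of Definition \ref{defR}, computed for this family, is at most $\rho_0<\infty$. Put $q=e^{6\rho_0}-1$. Let $f_j\in L_2(W)$ and $\|f_j\|\le1$. Then there are $y_j\in L_2(\R)$ such that $y_j=f_j$ on $(-\infty,T)$ and
\[
\|y_j-f_j\|^2\le q,\qquad\sum_j\|P_{H_j}y_j\|^2\le\tfrac34q,\qquad\|P_Zy_j\|^2\le3(1+q)\nu(Z)
\]
for all measurable $Z\subset\R$.
\end{lemma}

\pf{Lemma \ref{lemU}} If $\nu(H_j)=0$, then $H_j$ is a null set, and we take $y_j=f_j$. Since $\rho_0<\infty$, only finitely many densities exceed any given positive number. So the remaining sets can be numbered $j=1,2,\dots$ in the order of nonincreasing density. Then $\nu(H_j)\log(1+j)\le\rho_0$.

Fix $j$ and suppose first that $H=H_j$ has finite measure. Put
\[
\ell=2\log(1+j),\qquad g=e^{\ell V}f_j\in L_2(W),\qquad y_j=S_\ell g .
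\]
By \eqref{semi}, $y_j=f_j$ on $(-\infty,T)$. By \eqref{V} and Lemma \ref{lemS},
\[
\frac d{ds}\|e^{sV}f_j\|^2=\|P_He^{sV}f_j\|^2\le3\nu(H)\|e^{sV}f_j\|^2 .
\]
Hence $\|g\|^2\le e^{3\nu(H)\ell}\|f_j\|^2\le(1+q)\|f_j\|^2$. Since $\|y_j\|^2=\|f_j\|^2+\|y_j-f_j\|^2$, identity \eqref{energy} gives
\begin{equation}\label{one}
\|y_j-f_j\|^2+j(j+2)\|P_{H_j}y_j\|^2\le q .
\end{equation}
Also, $|\F y_j|\le|\F g|$, so the bound for $P_Zy_j$ follows from Lemma \ref{lemS} applied to $g$.

If $|H_j|=\infty$, apply this construction to $H_j\cap[-n,n]$ and take a weak limit along a subsequence. The values on $(-\infty,T)$ are preserved. By weak lower semicontinuity, the limit satisfies the bound for $P_Zy_j$, and it satisfies \eqref{one} with $H_j\cap[-N,N]$ in place of $H_j$ for every $N$. Letting $N\to\infty$ gives \eqref{one}.

It remains to use $\sum_{j\ge1}1/(j(j+2))=3/4$. $\Box$

\begin{lemma}\label{lemL}
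Let $H\subset[\xi-\frac1{2T},\xi+\frac1{2T}]$ with $\nu=T|H|>0$, and let $f(t)=T^{-1/2}e^{i\xi t}\Ind_{(0,T)}(t)$. Then, for all $\lambda>0$ and $y\in L_2(-T,\infty)$,
\[
\|f-y\|^2+\lambda\|P_Hy\|^2\ge\frac1{8\pi}\min\big(1,\ \nu\log(1+\lambda)\big).
\]
\end{lemma}

\pf{Lemma \ref{lemL}} Put $\ell=\log(1+\lambda)$, $g=S_{-\ell}y$ and $f_s=e^{-sV^*}f$. By \eqref{energy} and \eqref{semi}, the left-hand side equals $\|f\|^2-2\re\langle f_\ell,g\rangle+\|g\|^2$. This is at least
\[
\|f\|^2-\|f_\ell\|^2=\int_0^\ell\|P_Hf_s\|^2ds,
\]
where the equality follows from \eqref{V}. Also by \eqref{V}, the operators $e^{-sV^*}$, $s\ge0$, are contractions, and $\|f_s-f\|\le s\nu/\pi$. On $H$, we have $|\F f|\ge4\sin(1/4)\sqrt T\ge0.98\sqrt T$. Therefore, for $s\le1/\nu$,
\[
|\F f_s|\ge0.98\sqrt T-\sqrt{2T}/\pi\ge\sqrt T/2\quad\text{on }H .
\]
So $\|P_Hf_s\|^2\ge\nu/(8\pi)$ for these $s$. Integrate over $0<s<\min(\ell,1/\nu)$. $\Box$

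\pf{Theorem \ref{ThB}} (i) The zero approximation gives $\EE_T(G)\le1$. We may therefore assume that $\rho\le1/25$ and $\sigma<\infty$. Then $q=e^{6\rho}-1\le7\rho\le0.28$.

Let $\|x\|\le1$, with all branches vanishing outside $W$. In each end $B$, choose an index $k(B)$ of the largest density. It exists because $\rho<\infty$. Apply Lemma \ref{lemU} to the sets $G_{k(B)}$ and the functions $x_{k(B)}$, obtaining $y_{k(B)}$. For the other $d\in B$, put
\[
y_d=x_d+y_{k(B)}-x_{k(B)} .
\]
The process is unchanged before time $T$, and all branches of an end receive the same correction. Hence $y\in\LL$ and $\|y-x\|\le\sqrt q$. For $d\in B\setminus\{k(B)\}$, Lemmas \ref{lemS} and \ref{lemU} give
\[
\|P_{G_d}y_d\|\le\sqrt{3\nu_d}\,\big(2+\sqrt{1+q}\big)\le6\sqrt{\nu_d}.
\]
By Lemma \ref{lemC},
\[
E(x,G)\le\sqrt q+\big(\tfrac34q+36\sigma\big)^{1/2}\le\big(1+\tfrac{\sqrt3}2\big)\sqrt{7\rho}+6\sqrt\sigma\le5\sqrt\rho+6\sqrt\sigma .
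\]

(ii) We may assume that $\rho>0$. Let $A\subset D$ have $j$ elements, and let $0<\nu<\min_{d\in A}\nu_d$. For $d\in A$, choose $H_d\subset G_d$ that lies in an interval of length $1/T$ and satisfies $T|H_d|=\nu$. Let $x_d$ be the corresponding function from Lemma \ref{lemL}, and put $x_d=0$ for $d\notin A$. No branches are connected on $(0,T)$, so $x\in\LL$.

Let $y\in\U_G$. The function $v=y_d\Ind_{(-\infty,-T)}$ does not depend on $d$. Put $g_d=y_d-v\in L_2(-T,\infty)$. Then $P_{H_d}g_d=-P_{H_d}v$ for $d\in A$. The sets $H_d$ are disjoint, so $\|v\|^2\ge\sum_{d\in A}\|P_{H_d}g_d\|^2$. Therefore
\begin{align*}
j\|x-y\|^2&\ge j\|v\|^2+\sum_{d\in A}\|x_d-g_d\|^2
\ge\sum_{d\in A}\big(\|x_d-g_d\|^2+j\|P_{H_d}g_d\|^2\big)\\
&\ge\frac j{8\pi}\min\big(1,\ \nu\log(1+j)\big),
\end{align*}
by Lemma \ref{lemL}. Take the supremum over $\nu$ and $A$, and use $8\pi<36$.

(iii) We may assume that $\sigma>0$. Put $\mu=\frac13\min(1,\sigma)$. Order a finite subset of an end by nonincreasing density, and pair the first index with the second, the third with the fourth, and so on. The sum of the smaller densities in these pairs is at least half of the sum of all densities except the first. Since $\mu<\sigma/2$, we can therefore find finitely many disjoint pairs $(d_j,k_j)$, $j=1,\dots,n$, each within one end, and numbers $\mu_j$ such that
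\[
0<\mu_j\le\min(\nu_{d_j},\nu_{k_j}),\qquad\sum_j\mu_j=\mu .
\]
Choose disjoint intervals $\Delta_j\subset[-\frac1{2T},\frac1{2T}]$ of lengths $\mu_j/T$, and let $\Delta$ be their union. For $N>0$, put
\[
G'_{d_j}=\Delta_j\cap\{\cos N\omega>0\},\qquad G'_{k_j}=\Delta_j\cap\{\cos N\omega<0\}.
\]
Let all other $G'_d$ be empty. Then $\nu(G'_d)\le\nu_d$ for all $d$. With $f=T^{-1/2}\Ind_{(0,T)}$, put $x_{d_j}=f$ and $x_{k_j}=-f$, and let the other branches be zero.

Let $y\in\U_{G'}$, $u=x-y$ and $\eta=\|u\|$. Let $v$ be the common part of the $u_d$ on $(-\infty,-T)$, and let $g_j$ be the common part of $u_{d_j}$ and $u_{k_j}$ on $(T,\infty)$. Since $|\F(u_d\Ind_W)|\le\sqrt{2T}\eta$, the gap conditions give
\[
\big|\F v+\F g_j-\sign(\cos N\omega)\,\F f\big|\le\sqrt{2T}\,\eta\quad\text{a.e. on }\Delta_j .
\]
We integrate against $e^{-iN\omega}$. By Parseval's identity and the Cauchy--Schwarz inequality,
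\[
\Big|\int_\Delta e^{-iN\omega}\F v\,d\omega\Big|\le\eta\sqrt{\frac{2\pi\mu}T},\qquad
\Big|\int_{\Delta_j}e^{-iN\omega}\F g_j\,d\omega\Big|\le\int_T^\infty\frac{2|g_j(t)|}{t+N}\,dt\le\frac{2\eta}{\sqrt N}.
\]
Consequently,
\[
\Big|\int_\Delta e^{-iN\omega}\sign(\cos N\omega)\,\F f\,d\omega\Big|
\le\eta\Big(\sqrt{\frac{2\pi\mu}T}+\frac{\sqrt2\,\mu}{\sqrt T}+\frac{2n}{\sqrt N}\Big).
\]
The periodic function $e^{-i\theta}\sign(\cos\theta)$ has mean $2/\pi$, and $\re\F f\ge0.95\sqrt T$ on $\Delta$. So the left-hand side is at least $0.6\mu/\sqrt T$ for large $N$. Since $\mu\le1/3$, the bracket on the right is at most $3.4\sqrt{\mu/T}$ for large $N$. The choice of $N$ does not depend on $y$. Hence
\[
E(x,G')\ge\frac{0.6}{3.4}\sqrt\mu\ge\tfrac1{10}\min(1,\sqrt\sigma).
\]

Finally, a tree with all $\tau_{dk}\in[-T,0]$ satisfies the assumptions of (ii) and has $\sigma=0$. $\Box$

\pf{Theorem \ref{ThC}} For the necessity in (i), take all branches equal to $\F^{-1}\Ind_{[-\Omega,\Omega]}$. Lemma \ref{lemC} gives $2\pi E(x,G^n)^2\ge\sup_d|G_d^n\cap[-\Omega,\Omega]|$.

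We prove the sufficiency in (i) together with (ii). We may assume that $\|x\|\le1$. Fix $\varepsilon>0$. By compactness, there are $T>0$ and a smooth function $\varphi\ge0$, with integral one and compact support in $(0,\infty)$, such that
\[
\sup_d\|x_d-\varphi*(x_d\Ind_W)\|\le\varepsilon .
\]
In case (ii), we require the same bound in $C(\R)$. The number $T$ can be taken arbitrarily large, and the classes $[d]_t$ decrease in $t$. So by \eqref{N} we may assume that every class $B$ of $\sim_T$ has at most $N$ elements, for some $N<\infty$. The function $f_B=x_d\Ind_W$ does not depend on $d\in B$.

Choose $\Omega$ so large that $\sqrt{12\pi T}\,|\F\varphi|\,\Ind_{\{|\omega|>\Omega\}}$ has norm at most $\varepsilon$ both in $L_1(\R)$ and in $L_2(\R)$. Put
\[
H_B^n=\bigcup_{d\in B}G_d^n\cap[-\Omega,\Omega].
\]
For fixed $n$, these sets are disjoint. Since $G^n$ is fine and $\#B\le N$, we have $\eta_n:=\sup_B|H_B^n|\to0$. Among any $j$ of these sets, one has density at most
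\[
T\min(\eta_n,2\Omega/j)\le T\sqrt{2\Omega\eta_n/j}.
\]
As $\log(1+j)\le\sqrt j$, Lemma \ref{lemU} applies to $H_B^n$ and $f_B$ with $\rho_0=T\sqrt{2\Omega\eta_n}$. It gives functions $g_B^n$ and constants $q_n\to0$. Consider $n$ with $q_n\le1$. Since $\nu(Z)\le T|Z|$, the last estimate of that lemma implies $|\F g_B^n|^2\le12\pi T$ almost everywhere.

Put $g_d^n=g_B^n$ for $d\in B$. If $d$ and $k$ lie in different classes, then $\tau_{dk}<T$, and these branches equal $x_d\Ind_W$ and $x_k\Ind_W$ before time $T$. Thus $\{g_d^n\}\in\LL$. Convolution with $\varphi$ preserves coincidence on left half-lines, so $\{\varphi*g_d^n\}\in\LL$ as well. Its common correction $v^n=\sum_dP_{G_d^n}(\varphi*g_d^n)$ is well defined and satisfies
\[
\|P_{[-\Omega,\Omega]}v^n\|^2\le\sum_B\|P_{H^n_B}g_B^n\|^2\le q_n,\qquad|\F v^n|\le\sqrt{12\pi T}\,|\F\varphi| .
\]
Hence $\|v^n\|\le\sqrt{q_n}+\varepsilon$ and $\|v^n\|_{C(\R)}\le\sqrt{\Omega q_n/\pi}+\varepsilon$. Furthermore, $\varphi*(g_B^n-f_B)$ has $L_2$ norm at most $\sqrt{q_n}$ and uniform norm at most $\|\varphi\|\sqrt{q_n}$.

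By Lemma \ref{lemC}, the functions $y_d^n=\varphi*g_d^n-v^n$ form an element of $\U_{G^n}$. Their Fourier transforms are integrable. The estimates above give $\limsup_n\|x-y^n\|\le2\varepsilon$. In case (ii), the same holds for the uniform norm. A diagonal choice with $\varepsilon\to0$ proves (i) and (ii).

(iii) Let all branches of $x$ equal $f=\F^{-1}\Ind_{(0,1)}$. Fix $n$. Since \eqref{N} fails, for each integer $t$ there are $n$ branches in one class of $\sim_t$. Give them the gaps $((j-1)/n,j/n)$, $j=1,\dots,n$, and give empty gaps to the other branches. Call this system $G^{n,t}$.

Suppose that $E(x,G^{n,t})<\|f\|/2$ for all $t$. Then there are functions $y^t_1,\dots,y^t_n$ within $\|f\|/2$ of $f$ that have these gaps and agree on $(-\infty,t)$. Along a subsequence $t\to\infty$, they all converge weakly to the same function $y$. Then $\F y=0$ on $(0,1)$, so $y\perp f$. This contradicts $\|f-y\|\le\|f\|/2$. So $E(x,G^{n,t})\ge\|f\|/2$ for some $t=t(n)$. The sequence $G^{n,t(n)}$ is fine. $\Box$

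\pf{Corollary \ref{corS}} If the approximation statement failed for $\Omega=n$ and $\eta=1/n$ for every $n$, then the corresponding gap systems would form a fine sequence. This would contradict Theorem \ref{ThC}(i).

Let $y\in\U_G$ have zero samples. A function from $L_2(\R)$ with spectrum in $[-\Omega,\Omega]$ that vanishes at the points $\tau k$, $k\le s$, where $\tau<\pi/\Omega$, is zero \cite{F92,V87}. So $y_1=0$. Each other branch then vanishes on a half-line, and its Fourier transform vanishes on a set of positive measure. By the boundary uniqueness theorem for $H^2$ \cite[Chapter 11]{Du}, it is zero. Since $\U_G$ is a linear space, this proves uniqueness. $\Box$

\section{Conclusions and future research}

The paper gives a sharp quantitative form of the density theorem for branching processes with spectrum degeneracy. For finitely many branches and almost all centres of shrinking gaps, the leading term of the least error reduces to scalar extremal problems, which are solved explicitly on networks. For time-limited processes on trees with branching times in $[-T,0]$, the worst-case error is governed by the single quantity $\rho$. The gain comes from making most of the correction on the part of each branch that is not shared. A small correction there reduces the content of the gap by a large factor, and only the remainder has to be subtracted from all branches.

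Some questions remain open. The constants in Theorem \ref{ThB} are not optimized. When branches merge again, that theorem is sharp for the worst gaps of given densities, and a two-sided estimate for each individual gap system is not obtained. Connections through dilations or convolutions, which \cite{D19} admits in a qualitative setting, are not treated here.

\end{document}
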